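# Two-Stage Quadratic Integer Programs with Few Rows and Bounded Negative Curvature in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage quadratic integer programs in which only the right-hand sides are random. The value function method of Özaltın, Prokopyev and Schaefer handles many columns and scenarios, but its running time is exponential in the encoding length of the right-hand sides. We give an exact polynomial-time algorithm when four quantities are fixed: the number of rows, the largest constraint coefficient, and, for the integer-scaled Hessians of the maximized objectives, the number of negative eigenvalues and a bound on the negative curvature. The numbers of columns and scenarios, the right-hand sides, and the convex parts of the objectives are unrestricted. With $N$ scenarios and a technology matrix of rank $r$, the running time is $N^r$ times a polynomial in the number of columns and the bit length. For $r\ge2$ the exponent $r$ is optimal under the Strong Exponential Time Hypothesis. The exponent of the number of columns has optimal order under the Exponential Time Hypothesis. The problem becomes NP-hard if any one of the four quantities is left unbounded.

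## 1 Introduction

The subject of this paper is the problem

$$(P1):\qquad \max_{x\in X}\ f_1(x)+\sum_{\omega=1}^N p_\omega\mathbf Q(x,\omega),\qquad X=\{x\in\mathbb Z_+^{n_1}\mid Ax\le b\},$$

with recourse function

$$\mathbf Q(x,\omega)=\max\{f_2(y)\mid Wy\le h(\omega)-Tx,\ y\in\mathbb Z_+^{n_2}\}.$$

Here $f_1(x)=\frac12x^T\Lambda x+c^Tx$ and $f_2(y)=\frac12y^T\Gamma y+d^Ty$, and the symmetric matrices $\Lambda,\Gamma$ may be indefinite. The matrix $A$ has $m_1$ rows, and $T$ and $W$ have $m_2$ rows. We keep the standing assumptions of Özaltın, Prokopyev and Schaefer [22], with rational data.

**A1** There are $N$ explicitly listed scenarios, with probabilities $p_\omega$.

**A2** The set $X$ is nonempty and finite.

**A3** $\mathbf Q(x,\omega)$ is finite for every $x\in X$ and every $\omega$.

**A4** $A,T,W,b$ and $h(\omega)$ are integral, and all other data are rational.

Put $m=m_1+m_2$, $n=\max\{n_1,n_2\}+m$ and $r=\operatorname{rank}T$. We assume $r\ge1$, since otherwise the stages decouple. Let $\Delta$ bound the absolute values of the entries of $A,T,W$. Let $L\ge\log_2(nN)$ bound the bit length of every input number once the rational data are written over a common denominator.

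The method of [22] tabulates the value functions of both stages and then searches over the *tenders* $Tx$. Its cost grows with the number of right-hand sides in the table, which can be $2^{\Omega(L)}$ even for one row. That paper identifies the storage of these tables as its main limitation. We remove the tables for the following objectives.

**Definition 1.1** Let $k\ge0$ and $\kappa\ge1$ be integers. A symmetric integer matrix $Q$ has *type* $(k,\kappa)$ if it has at most $k$ negative eigenvalues and $g^TQg\ge-\kappa\|g\|_1^2$ for all real vectors $g$. A rational matrix has type $(k,\kappa)$ if some positive multiple of it is an integer matrix of that type.

Every rational positive semidefinite matrix has type $(0,1)$, however large its rank and entries. If $P\succeq0$ is integral, and $R$ is symmetric and integral with rank at most $k$ and entries in $[-\kappa,\kappa]$, then $P+R$ has type $(k,\kappa)$. Our last assumption is the following.

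**A5** $\Lambda$ and $\Gamma$ have type $(k,\kappa)$, where $k$ and $\kappa$ are given.

Throughout, $F$ denotes a computable function of $(m,\Delta,k,\kappa)$ that may change between occurrences. Constants hidden in exponents are absolute. Our main result, Theorem 6.1, solves $(P1)$ under **A1**–**A5** in time

$$F\cdot N^r\,(n^sL)^{O(r)},\qquad s=O\big(m\log(2m\Delta)+k\log(2+k\kappa)\big).\tag{1}$$

This is polynomial for fixed $m,\Delta,k,\kappa$. The bound is tight in three respects.

- Under the Strong Exponential Time Hypothesis (SETH), $N^r$ cannot be replaced by $N^{r-\varepsilon}$ for any $r\ge2$ (Theorem 7.1).
- Under the Exponential Time Hypothesis (ETH), the exponent of $n$ cannot be reduced to $o(rs)$ (Theorem 7.2).
- Unless P = NP, none of the four parameters can be dropped (Theorem 7.3).

The dependence on $n$ becomes linear in two cases treated in [22]. One is that of low-rank objectives with small integer factors. The other is that of diagonal positive semidefinite Hessians, where we pay an extra factor $N$.

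Section 2 reviews earlier work. Section 3 proves two properties of optimal solutions, and Section 4 recalls the value function reformulation. Section 5 represents each value function by a list of affine maps, and Section 6 uses the lists to find an optimal tender. Section 7 contains the lower bounds, and Section 8 concludes.

## 2 Literature Review

### 2.1 Quadratic Integer Programming

Lokshtanov [21] showed that quadratic integer programming is fixed-parameter tractable in the number of variables and the largest entry of the constraint matrix and the Hessian. His algorithm branches on small slacks and on the values of directional derivatives. Ari and Hildebrand [3] accelerated it by fixing many derivatives at once. Section 5 uses both ideas, but for an unbounded number of variables and a Hessian with unbounded entries. Our support bound extends the pigeonhole argument of Eisenbrand and Shmonin [11] from linear to indefinite objectives.

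The problem is W[1]-hard in the number of variables alone [14]. It was recently shown to be polynomial in fixed dimension, and we use this result as a subroutine.

**Theorem 2.1** [2, Theorem 1.1] *Let a rational polytope in $\mathbb R^r$ be given by $H$ inequalities, and let a rational quadratic function be given, all coefficients having at most $\lambda\ge2$ bits. In time $2^{O(r\log(r+1))}((H+1)\lambda)^{O(r)}$ one can find an integer point of the polytope that maximizes the function, or decide that the polytope has no integer point.*

### 2.2 Stochastic Integer Programming

Searching over tenders goes back to Ahmed et al. [1] and Kong et al. [19] for linear objectives. Özaltın et al. [22] extended the approach to $(P1)$. For a diagonal positive semidefinite Hessian and a nonnegative constraint matrix, they compute a value function on a box $\mathbf B$ in time $O(n\mu_{\max}|\mathbf B|)$, where $\mu_{\max}$ is the largest feasible value of a variable. Their low-rank algorithms also fill such boxes.

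For linear objectives, bounded coefficients and blocks of bounded size, the problem is fixed-parameter tractable [13, 17]. Cslovjecsek et al. [8] and Eisenbrand and Rothvoss [10] treat large first-stage coefficients by fixing the residue class of the first-stage vector, a device that we borrow. Ligthart [20] obtains a fixed-parameter algorithm that, in our sign convention, maximizes separable concave objectives with few rows and any number of recourse columns. These algorithms are faster than ours where they apply. They require concavity, which fails for the diagonal objectives of [22] and for indefinite ones.

The closest work on indefinite objectives is that of Del Pia [9]. He solves two-stage quadratic programs in polynomial time when the number of first-stage variables is fixed and every recourse block has a fixed number of *continuous* variables. He also shows that, with arbitrary coefficients, integer blocks or blocks of unbounded size make the problem NP-hard. His algorithm writes each recourse function as the best of polynomially many quadratics, enumerates the sign patterns that select one quadratic per block, and solves a fixed-dimensional problem for each pattern. Section 6 follows this scheme. His bound on the number of patterns has an exponent quadratic in the first-stage dimension, whereas ours is $r$.

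We know of no earlier polynomial-time algorithm that permits indefinite objectives together with an unbounded number of integer recourse variables per scenario.

## 3 Basic Properties of Optimal Solutions

Let $G\in\mathbb Z^{m\times n}$ have entries in $[-\Delta,\Delta]$, let $Q$ be an integer matrix of type $(k,\kappa)$, and let $c$ be rational. With $f(x)=\frac12x^TQx+c^Tx$, define

$$z(\beta)=\max\{f(x)\mid x\in S(\beta)\},\qquad S(\beta)=\{x\in\mathbb Z^n_+\mid Gx=\beta\}.$$

In this section we fix $\beta\in\mathbb Z^m$ with $z(\beta)$ finite. The values of $f$ on $\mathbb Z^n$ are integer multiples of a fixed rational number, so the maximum is attained. Let $\hat x$ be the lexicographically smallest optimal solution.

**Lemma 3.1** *If $g\in\mathbb Z^n\setminus\{0\}$ satisfies $Gg=0$ and $|g_j|\le\hat x_j$ for all $j$, then*

$$g^TQg\le-1\qquad\text{and}\qquad|g^T(Q\hat x+c)|\le-\tfrac12g^TQg.$$

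**Proof:** Both points $\hat x\pm g$ are feasible, so

$$0\ge f(\hat x\pm g)-f(\hat x)=\pm g^T(Q\hat x+c)+\tfrac12g^TQg.$$

This gives the second inequality and $g^TQg\le0$. If $g^TQg=0$, then both points are optimal, and one of them is lexicographically smaller than $\hat x$. Hence the integer $g^TQg$ is negative. ∎

Let $s$ be the largest integer with

$$2^s\le(s\Delta+1)^m(sk\kappa+1)^k.\tag{2}$$

Then $s\ge1$, and taking logarithms gives the estimate in (1).

**Proposition 3.1** *The vector $\hat x$ has at most $s$ nonzero entries.*

**Proof:** Let $I$ be the support of $\hat x$, and suppose that $t=|I|>s$. By interlacing, the principal submatrix $Q_{II}$ has at most $k$ negative eigenvalues. Each is at least $-\kappa t$, because $\|g\|_1^2\le t\|g\|_2^2$ on $\mathbb R^I$. The spectral decomposition therefore gives $\eta_1,\dots,\eta_k\in\mathbb R^I$ with

$$Q_{II}+\sum_{i=1}^k\eta_i\eta_i^T\succeq0,\qquad\|\eta_i\|_1\le\sqrt t\,\|\eta_i\|_2\le t\sqrt\kappa.$$

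As $u$ ranges over $\{0,1\}^I$, each entry of $G_Iu$ takes at most $t\Delta+1$ values. Each number $\eta_i^Tu$ stays in an interval of length $t\sqrt\kappa$, which we cover by at most $tk\kappa+1$ half-open intervals of length $1/\sqrt k$.

Since $t$ violates (2), there are $u\ne u'$ with $G_Iu=G_Iu'$ and $|\eta_i^T(u-u')|<1/\sqrt k$ for all $i$. Extend $g=u-u'$ by zeros. It satisfies the hypotheses of Lemma 3.1, but $g^TQg\ge-\sum_i(\eta_i^Tg)^2>-1$, a contradiction. ∎

We next show that $Q$ is small and negative definite on the directions in which $\hat x$ can move freely. Define

$$\delta=m!\,\Delta^m,\qquad\mu=\kappa(m+1)^2\delta^2,\qquad U=2(k+1)!\,\delta\mu^k,\qquad D=U!\,.$$

For each set $J$ of columns, fix a nonsingular submatrix $G'_J$ of $G_J$ of maximum order. Cramer's rule applied to $G'_J$ gives a basis $g^1,\dots,g^e$ of

$$\{g\in\mathbb R^n\mid Gg=0,\ g_j=0\text{ for }j\notin J\}.$$

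Each $g^i$ is integral and has at most $m+1$ nonzero entries, all of absolute value at most $\delta$. Let $B_J$ be the matrix with these columns, and put $M_J=B_J^TQB_J$. The case $e=0$ is allowed, and we regard the empty matrix as negative definite.

**Proposition 3.2** *For $J=\{j\mid\hat x_j\ge U\}$, the matrix $M_J$ is negative definite and its entries lie in $[-\mu,\mu]$.*

**Proof:** Write $M=M_J$. As $U\ge2\delta$, Lemma 3.1 applies to $g^i$, and to $g^i\pm g^j$ for $i\ne j$. Together with Definition 1.1 it gives

$$-\mu\le M_{ii}\le-1,\qquad M_{ii}+M_{jj}\pm2M_{ij}\le-1.$$

Hence $|M_{ij}|\le\mu$.

Suppose that $M$ is not negative definite. Let $M'$ be its largest negative definite leading principal submatrix, and let $t$ be the order of $M'$. Then $1\le t<e$. Also $t\le k$, because $Q$ is negative definite on a subspace of dimension $t$. Let $a$ consist of the first $t$ entries of column $t+1$ of $M$, and put

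$$w=\det(M')\,\big(-(M')^{-1}a,\ 1,\ 0,\dots,0\big).$$

By the maximality of $t$, the Schur complement $M_{t+1,t+1}-a^T(M')^{-1}a$ is nonnegative. Thus $w^TMw\ge0$.

The nonzero entries of $w$ are, up to sign, minors of $M$ of order $t$. They are therefore integers of absolute value at most $k!\,\mu^k$. So $g=B_Jw$ is a nonzero integer vector supported in $J$, with $Gg=0$ and $\|g\|_\infty\le(k+1)!\,\delta\mu^k\le U$. Since $g^TQg=w^TMw\ge0$, this contradicts Lemma 3.1. ∎

## 4 Value Function Reformulation

We use the reformulation of [22, Theorem 4.1], with an equation in the first stage. Define

$$\psi(\beta)=\max\{f_1(x)\mid x\in X,\ Tx=\beta\},\qquad\phi(\beta)=\max\{f_2(y)\mid Wy\le\beta,\ y\in\mathbb Z_+^{n_2}\}.$$

The recourse depends on $x$ only through $Tx$. Hence $(P1)$ has the same optimal value as

$$(P2):\qquad\max\Big\{\psi(\beta)+\sum_{\omega=1}^Np_\omega\phi(h(\omega)-\beta)\ \Big|\ \beta\in TX\Big\}.$$

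We call a maximizer of $(P2)$ an *optimal tender*.

After slack variables are added, the two stages have the constraint matrices

$$G^1=\begin{pmatrix}A&I\\T&0\end{pmatrix},\qquad G^2=\begin{pmatrix}W&I\end{pmatrix}.$$

Padding a Hessian with zeros preserves its type. Scaling an objective by a positive number preserves its maximizers, and the smallest positive multiple of $\Lambda$ or $\Gamma$ that is integral has type $(k,\kappa)$. Section 3 therefore applies to both stages, with common constants $s,\mu,U,D$.

## 5 Constructing the Value Function

We replace the table of values by a list of affine maps $\xi:\mathbb R^m\to\mathbb R^n$, which we call *rules*. In the linear case these are the familiar solutions of Gomory's group relaxation [12].

Let $E_J$ be the $n\times m$ matrix obtained by placing $(G'_J)^{-1}$ in the appropriate rows and columns and zeros elsewhere. For every $w$ in the column space of $G_J$, the vector $E_Jw$ is supported in $J$ and satisfies $GE_Jw=w$.

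**Algorithm 1.** *The Rule Algorithm.* Start with an empty list $\Xi$, and perform the following steps for every $a\in\{0,\dots,U\}^n$ with at most $s$ nonzero entries.

**Step 1:** Let $J=\{j\mid a_j=U\}$. Obtain $u$ from $a$ by setting the entries in $J$ to zero.

**Step 2:** Discard $a$ unless $M_J$ is negative definite with entries in $[-\mu,\mu]$.

**Step 3:** Put $\xi^0(\beta)=u+E_J(\beta-Gu)$. For every integer vector $\tau$ with $\|\tau+B_J^Tc\|_\infty\le\mu/2$, add to $\Xi$ the rule

$$\xi(\beta)=\xi^0(\beta)+B_JM_J^{-1}\big(\tau-B_J^TQ\,\xi^0(\beta)\big).\tag{3}$$

If $B_J$ has no columns, add the single rule $\xi^0$.

**Theorem 5.1** *Algorithm 1 produces at most $K=(nU+1)^s(\mu+1)^k$ rules in time $F\cdot(n^sL)^{O(1)}$. They have the following properties.*

1. *Each rule $\xi$ has at most $s$ coordinates that are not identically zero, and $D\xi$ has integer coefficients of at most $F\cdot L$ bits.*
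2. *Whenever $z(\beta)$ is finite,*
$$z(\beta)=\max\{f(\xi(\beta))\mid\xi\in\Xi,\ \xi(\beta)\in S(\beta)\}.$$
3. *If $k=0$, then $\Xi$ depends only on $G$, and all coefficients of the rules are at most $F$ in absolute value.*

**Proof:** There are at most $(nU+1)^s$ vectors $a$. A negative definite $M_J$ has order at most $k$, so each $a$ yields at most $(\mu+1)^k$ rules. The rule (3) is supported in the support of $a$. Its coefficients have the common denominator $|\det G'_J\det M_J|\le\delta\,k!\,\mu^k\le U$, which divides $D$. The bounds on bit length and time are immediate from (3).

If $k=0$, Step 2 retains $a$ only when $B_J$ has no columns. Every rule then has the form $\xi^0$, which proves property 3.

For property 2 it suffices to show that $\hat x=\xi(\beta)$ for some rule $\xi$. Take $a_j=\min\{\hat x_j,U\}$. This vector is considered by Proposition 3.1 and survives Step 2 by Proposition 3.2. Take $\tau=B_J^TQ\hat x$. It is integral, and Lemma 3.1 applied to each $g^i$ gives $\|\tau+B_J^Tc\|_\infty\le\mu/2$.

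The vector $\hat x-u$ is supported in $J$, so $\beta-Gu$ lies in the column space of $G_J$. Hence $G\xi^0(\beta)=\beta$, and $\hat x-\xi^0(\beta)=B_Jw$ for some $w$. Multiplying by $B_J^TQ$ gives $M_Jw=\tau-B_J^TQ\xi^0(\beta)$. Substitution in (3) yields $\xi(\beta)=\hat x$. ∎

## 6 Finding the Optimal Tender

### 6.1 Policies and Their Subproblems

Let the columns of $V\in\mathbb Z^{m_2\times r}$ be a basis of the lattice generated by the columns of $T$. We compute $V$ from the at most $(2\Delta+1)^m$ distinct columns of $T$, so its entries are bounded by $F$. Every tender has the form

$$\beta(v)=V(\rho+Dv),\qquad\rho\in\{0,\dots,D-1\}^r,\quad v\in\mathbb Z^r.$$

Fix $\rho$. We treat the first stage as an additional scenario $\omega=0$ with weight $p_0=1$, and write

$$\beta_0(v)=(b,\beta(v)),\qquad\beta_\omega(v)=h(\omega)-\beta(v)\quad(\omega\ge1).$$

For each $\omega$, let $G$, $f$ and $\Xi$ be the matrix, the unscaled objective and the rule list of the corresponding stage. For $\xi\in\Xi$ define

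$$y_{\omega\xi}(v)=\xi(\beta_\omega(v)),\qquad q_{\omega\xi}(v)=f(y_{\omega\xi}(v)),$$

$$P_{\omega\xi}=\{v\in\mathbb R^r\mid y_{\omega\xi}(v)\ge0,\ Gy_{\omega\xi}(v)=\beta_\omega(v)\}.$$

By Theorem 5.1, the linear part of $y_{\omega\xi}$ is integral. Thus $y_{\omega\xi}$ is integral either at all points of $\mathbb Z^r$ or at none. In the first case we call $\xi$ *admissible* for $\omega$. The polyhedron $P_{\omega\xi}$ is then given by at most $s+2m$ integer inequalities, whose left-hand sides depend only on the stage and on $\xi$.

A *policy* $\pi$ assigns an admissible rule to each $\omega=0,\dots,N$. Its subproblem is

$$\max\Big\{\sum_{\omega=0}^Np_\omega\,q_{\omega\pi(\omega)}(v)\ \Big|\ v\in\mathbb Z^r\cap\bigcap_{\omega=0}^NP_{\omega\pi(\omega)}\Big\}.\tag{4}$$

We call $\pi$ *greedy at* $v$ if, for every $\omega$, the rule $\pi(\omega)$ maximizes $q_{\omega\xi}(v)$ among the admissible rules $\xi$ with $v\in P_{\omega\xi}$.

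**Lemma 6.1**

1. *The polyhedron in (4) is bounded. Each feasible $v$ yields a decision $x\in X$ with $Tx=\beta(v)$ and feasible recourse decisions for all scenarios, whose total objective value equals the value of $v$ in (4).*
2. *Let $v^*\in\mathbb Z^r$ and suppose that $\beta(v^*)$ is an optimal tender. Then some policy is greedy at $v^*$. For every such policy, $v^*$ is feasible in (4) and attains the optimal value of $(P1)$.*

**Proof:** By **A2**, the rational polyhedron $\{x\ge0\mid Ax\le b\}$ is bounded. If $v\in P_{0\xi}$, then $\beta(v)$ lies in its image under $T$. As $V$ has full column rank, $P_{0\xi}$ is bounded. The required decisions are the vectors $y_{\omega\pi(\omega)}(v)$ with the slack coordinates removed.

For the second claim, all $N+1$ values in $(P2)$ are finite at $\beta(v^*)$. By Theorem 5.1, each is the largest value $q_{\omega\xi}(v^*)$ among the rules that give a feasible integer point. These are exactly the admissible rules with $v^*\in P_{\omega\xi}$. ∎

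### 6.2 A Walk Through the Sign Patterns

Which policies are greedy at $v$ depends on the signs of a number of quadratic polynomials that is linear in $N$. Listing the sign patterns one by one would cost $N^{r+1}$. To reach $N^r$, we visit them by changing one sign at a time.

Given polynomials $t_1,\dots,t_H$, the *pattern* of $v\in\mathbb R^r$ is the set $\{i\mid t_i(v)\ge0\}$.

**Lemma 6.2** *Let $t_1,\dots,t_H\in\mathbb Z[v_1,\dots,v_r]$ have degree at most two and coefficients of at most $\lambda\ge\log_2(2H)$ bits. One can compute a sequence of $O(H^r)$ single insertions and deletions which, started from the empty set, passes through the pattern of every $v\in\mathbb Z^r$. The running time is $O(H^r)\lambda^{O(1)}$. The implied factors are computable functions of $r$.*

**Proof:** We use two standard facts from real algebraic geometry. In them, "bounded" means bounded in terms of $r$.

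(a) A nonempty semialgebraic set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$ [5, Proposition 2.8.13].

(b) Let $Y\subseteq\mathbb R^r$ be defined by a first-order formula of bounded length and degree with integer coefficients of $O(\lambda)$ bits. Cylindrical decomposition partitions $Y$ into boundedly many connected cells. Each cell is again defined by such a formula and comes with an algebraic sample point. A one-dimensional cell is mapped bijectively onto an interval by some coordinate projection. Computing the decomposition, evaluating a sign at a sample point, and comparing two of the resulting algebraic numbers each take time $\lambda^{O(1)}$, up to a bounded factor [4, Chapters 5, 10, 11 and 14].

We build a tree of cells with root $\mathbb R^r$. Cells of dimension at most one are leaves. For any other cell $C$, and for each of the $2H$ closed sets $Z=\{t_i\ge0\}$ and $Z=\{t_i\le-1\}$, decompose

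$$C\cap Z\cap\overline{C\setminus Z}\tag{5}$$

by (b), and make the resulting cells children of $C$. By (a) applied to $C\setminus Z$, every child has smaller dimension than $C$. The depth is therefore at most $r-1$, all formulas remain of bounded length and degree, and there are $O(H^{r-1})$ nodes.

At each node we move to the pattern of its sample point, using at most $H$ insertions and deletions. At a one-dimensional node $C$ we also visit every pattern that occurs on $C$. To do so, project $C$ bijectively onto an interval. By (b), the image of each set $C\cap\{t_i\ge0\}$ consists of boundedly many points and intervals. Sort all their endpoints and sweep from left to right, which takes $O(H)$ insertions and deletions. Summing over the nodes gives the claimed bounds.

Now let $v\in\mathbb Z^r$. Since $t_i(v)$ is an integer, one of the sets $\{t_i\ge0\}$ and $\{t_i\le-1\}$ contains $v$. Call it $Z_i$, and put $Z^*=\bigcap_iZ_i$. This set is closed, and all its points have the pattern of $v$. Choose a node $C$ of least dimension that meets $Z^*$. If $\dim C\le1$ or $C\subseteq Z^*$, the pattern of $v$ is visited at $C$.

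Otherwise, as $C$ is connected, some point of $C\cap Z^*$ lies in the closure of $C\setminus Z^*=\bigcup_i(C\setminus Z_i)$. It then lies in the set (5) for some $Z=Z_i$. So a child of $C$ meets $Z^*$, contrary to the choice of $C$. ∎

**Algorithm 2.** *The Policy Walk Algorithm.*

**Step 0:** Run Algorithm 1 for both stages. Perform Steps 1 and 2 for each $\rho\in\{0,\dots,D-1\}^r$.

**Step 1:** For each $\omega$, form the following tests, each written as $t(v)\ge0$ with an integer polynomial $t$: the inequalities of $P_{\omega\xi}$ for all admissible $\xi$, and the comparisons $q_{\omega\xi}(v)\ge q_{\omega\xi'}(v)$ for all ordered pairs of distinct admissible rules.

**Step 2:** Follow the sequence of Lemma 6.2 for all these tests. At each set $\mathcal I$ of the sequence:

(2a) Mark a rule for $\omega$ if it is admissible and all inequalities of its polyhedron belong to $\mathcal I$.

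(2b) Let $\pi(\omega)$ be the first marked rule $\xi$ such that the test $q_{\omega\xi}\ge q_{\omega\xi'}$ belongs to $\mathcal I$ for every other marked rule $\xi'$.

(2c) If $\pi(\omega)$ exists for every $\omega$, solve (4) by Theorem 2.1.

**Step 3:** Return the decisions given by Lemma 6.1 for the best solution found.

**Theorem 6.1** *Under **A1**–**A5**, Algorithm 2 finds an optimal solution of $(P1)$, together with optimal recourse decisions, in time $F\cdot N^r(n^sL)^{O(r)}$, where $s$ is defined by (2).*

**Proof:** By Lemma 6.1, every solution found is feasible and has the recorded value. This holds even when $\mathcal I$ is not the pattern of any point. Choose $\rho$ and $v^*$ so that $\beta(v^*)$ is an optimal tender. By Lemma 6.2, $\mathcal I$ equals the pattern of $v^*$ at some moment. The policy $\pi$ then exists and is greedy at $v^*$, so Step (2c) finds a solution of optimal value.

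There are $D^r\le F$ residue classes. For each there are at most $FNK^2$ tests, with coefficients of at most $FL$ bits. The walk thus has at most $FN^rK^{2r}$ steps.

It remains to implement a step without scanning all scenarios. A step changes one test, so only one value $\pi(\omega)$ must be recomputed. We update the objective of (4) by subtracting the old term and adding the new one. We also keep a count of the indices $\omega$ for which $\pi(\omega)$ does not exist.

The constraints of (4) have at most $2K(s+2m)$ different left-hand sides. For each of them we keep the current right-hand sides in a balanced search tree and pass only the tightest one to the solver. Each subproblem therefore has $r$ variables and at most $FK$ inequalities. Its coefficients have at most $FL$ bits, since the data have a common denominator and $\log_2N\le L$. By Theorem 2.1, one step costs $F\cdot(KL)^{O(r)}$. The bound follows from $K\le Fn^s$. ∎

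### 6.3 Low-Rank and Convex Objectives

We now specialize to the two structures for which [22] gives dedicated algorithms.

**Corollary 6.1** *Suppose that in each stage the quadratic part of the objective is given as $\sum_{i=1}^\ell(\chi_i^Tx)(\sigma_i^Tx)$, with integer vectors $\chi_i,\sigma_i$ whose entries lie in $[-\Delta,\Delta]$. Under **A1**–**A4**, problem $(P1)$ can be solved in time $F\cdot(n+N^r)L^{O(r)}$, where $F$ depends only on $m,\Delta,\ell$.*

**Proof:** The Hessian $\sum_i(\chi_i\sigma_i^T+\sigma_i\chi_i^T)$ has type $(\ell,2\ell\Delta^2)$. Group the variables of a stage by their constraint column and their entries in all $\chi_i$ and $\sigma_i$. In each group only a variable with the largest linear coefficient is needed. At most $(2\Delta+1)^{m+2\ell}$ variables remain, and Theorem 6.1 applies. ∎

For convex objectives there is a counterpart of the minimal tender sets of [19, 22]. Those sets can contain every feasible tender. The size of the following set does not depend on the magnitude of the right-hand sides.

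**Theorem 6.2** *Assume **A1**–**A4** and $\Lambda,\Gamma\succeq0$. There is a set $\Theta$ of at most $F\cdot N^r$ vectors that contains an optimal tender and does not depend on the objectives or the probabilities. If $\Lambda$ and $\Gamma$ are also diagonal, then $(P1)$ can be solved in time $F\cdot nN^{r+1}L^{O(1)}$. Here $F$ depends only on $m$ and $\Delta$.*

**Proof:** Take $(k,\kappa)=(0,1)$. By Theorem 5.1, each $P_{\omega\xi}$ is defined by inequalities $a^T\beta_\omega(v)\le\alpha$ in which $a$ and $\alpha$ are integral and bounded by a number $F_0=F_0(m,\Delta)$. For each $\rho$, consider the hyperplanes $a^T\beta_\omega(v)=\alpha$ for all $\omega$ and all integral $(a,\alpha)$ bounded by $F_0$. There are at most $FN$ of them, and the subdeterminants of their normals are bounded by some $\Delta'\le F$.

Let $\Theta$ consist of the vectors $\beta(v)$, over all $\rho$, for which $v\in\mathbb Z^r$ lies within $\ell_\infty$-distance $r\Delta'$ of a point that is the unique intersection of $r$ of these hyperplanes. This set has at most $FN^r$ elements and can be listed in time $F\cdot(n+N^r)L^{O(1)}$.

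Take $\rho$ and a greedy policy as in the second part of Lemma 6.1, and let $P$ be the polytope in (4). The objective of (4) is convex, so some vertex $v'$ of the integer hull of $P$ is optimal. Choose a generic linear function whose unique maximizer on the integer hull is $v'$. Its maximizer on $P$ is a vertex of $P$. By the proximity theorem of Cook et al. [7], every optimal solution of the linear program is within $\ell_\infty$-distance $r\Delta'$ of an optimal integer solution, which here must be $v'$. Hence $\beta(v')\in\Theta$, and it is an optimal tender by Lemma 6.1.

In the diagonal case it remains to evaluate $z(\beta)$ in time $F\cdot nL^{O(1)}$. Let $\bar G$ consist of the distinct columns of $G$. For a column $g$ of $\bar G$, put

$$\zeta_g(t)=\max\{\tfrac12Q_{jj}t^2+c_jt\mid\text{column }j\text{ of }G\text{ equals }g\}.$$

A convex function attains its maximum over a simplex at a vertex. Hence some optimal solution uses at most one variable from each class of equal columns. It is optimal for an instance with matrix $\bar G$ and a positive semidefinite Hessian. The rule list of that instance depends only on $\bar G$ and has at most $F$ elements. Therefore $z(\beta)$ is the largest value of $\sum_g\zeta_g(\xi_g(\beta))$ over the rules $\xi$ in this list that give a feasible point. If there is no such rule, then $S(\beta)$ is empty.

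We solve $(P2)$ by evaluating $\psi$ at each element of $\Theta$ and, when $\psi$ is finite there, the $N$ values of $\phi$. ∎

## 7 Lower Bounds

ETH states that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$. SETH states that for every $\varepsilon>0$ there is a clause width for which satisfiability cannot be decided in time $O(2^{(1-\varepsilon)\nu})$ [15].

Two reductions below encode truth assignments by residues, as in [16, 23]. Another forces many sums with few rows, in the spirit of [18]. Equations are written as pairs of inequalities, and $[t]_+=\max\{t,0\}$. Scenarios are equally likely and may be repeated. All constructed instances satisfy **A1**–**A4**.

### 7.1 The Number of Scenarios

**Theorem 7.1** *Fix $r\ge2$ and $\varepsilon>0$. Unless SETH fails, no algorithm solves $(P1)$ with $\operatorname{rank}T=r$ in time $N^{r-\varepsilon}L^{O(1)}$. This holds even if $\Lambda,\Gamma\succeq0$, $\Delta=1$, and $m,n=O(r)$.*

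**Proof:** We may assume $\varepsilon\le1$. Take a formula with $\nu$ variables and clauses of fixed width. It has polynomially many distinct clauses.

*Encoding.* Put $\ell=\lceil\sqrt\nu\rceil$ and $\ell'=\lceil\nu/(r\ell)\rceil$. Split the variables into $r\ell'$ blocks of size at most $\ell$. Label the blocks by distinct primes $\theta\in(2^\ell,2^{\ell+1})$, which exist for large $\nu$. Assign $\ell'$ blocks to each coordinate of $x$, and let $i(\theta)$ be the coordinate of block $\theta$. Let

$$X=\{0,\dots,R\}^r,\qquad R=2^{(\ell+1)\ell'}=2^{\nu/r+O(\sqrt\nu)}.$$

We read the truth values of block $\theta$ from the lowest bits of $x_{i(\theta)}\bmod\theta$. By the Chinese remainder theorem, every assignment is encoded by some $x\in X$.

For clause $j$, let $\Pi_j$ be the product of the primes of the blocks that it meets. Define $a^j\in\mathbb Z_+^r$ by

$$(a^j)^Tx=\sum_{\theta\mid\Pi_j}\frac{\Pi_j}{\theta}\,x_{i(\theta)}.$$

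Reducing this number modulo a prime $\theta\mid\Pi_j$ recovers $x_{i(\theta)}\bmod\theta$. So the truth value of the clause is $\gamma_j((a^j)^Tx)$ for an easily computed function $\gamma_j:\mathbb Z\to\{0,1\}$. Moreover, $\|a^j\|_1=2^{O(\sqrt\nu)}$.

*Recourse.* A scenario is a triple $(a,\alpha,e)$ with $a\in\mathbb Z_+^r$, $\alpha\in\mathbb Z_+$ and $e\in\{0,\dots,R\}$. Put $a_0=\|a\|_2^2+2\alpha$ and $\bar a=\sum_{i=0}^ra_i$. The second stage maximizes

$$\sum_{i=1}^ru_i^2-v_0-2C\sum_{i=1}^rw_i+M(t^2+\bar t^{\,2})$$

over nonnegative integers subject to

$$u_i=x_i+v_i,\quad w_i\ge x_i-e\quad(1\le i\le r),\qquad v_i\le a_i\quad(0\le i\le r),$$

$$t=\sum_{i=0}^rv_i,\qquad t+\bar t=\bar a.$$

The scenario enters only through the right-hand sides. The constant $C>0$ is chosen below, and $M$ is an integer larger than every feasible value of $\sum_iu_i^2$ in every scenario. Since $t^2+\bar t^{\,2}=\bar a^2-2t\bar t$, an optimal solution has $t\bar t=0$. That is, either all $v_i=0$ or all $v_i=a_i$. Consequently

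$$\mathbf Q(x,\omega)=M\bar a^2+\|x\|_2^2+2[a^Tx-\alpha]_+-2C\sum_{i=1}^r[x_i-e]_+.\tag{6}$$

*Scenarios.* Let $R_j=R\|a^j\|_1$. The function $\gamma_j(t)+t^2$ has second differences $\lambda_{j\alpha}\in\{0,\dots,4\}$ at the integers $\alpha$. On $\{0,\dots,R_j\}$ it therefore equals an affine function plus $\sum_{\alpha=1}^{R_j-1}\lambda_{j\alpha}[t-\alpha]_+$.

Take $\lambda_{j\alpha}$ copies of the scenario $(a^j,\alpha,R)$ for each $j$ and each $1\le\alpha<R_j$. Add one scenario $(0,0,e)$ for each $e\in\{0,\dots,R\}$. Since $2\sum_e[x_i-e]_+=x_i^2+x_i$, summing (6) gives, on $X$,

$$\sum_\omega\mathbf Q(x,\omega)=2\sum_j\gamma_j((a^j)^Tx)+q(x),$$

where

$$q(x)=(N-C)\|x\|_2^2+2\sum_j((a^j)^Tx)^2+\text{an affine function}.$$

Set $C=N+2\sum_j\|a^j\|_2^2$. Then $q$ is concave, so $f_1=(q(0)-q)/N$ is convex. Up to a known constant, the objective of $(P1)$ is $2/N$ times the number of satisfied clauses.

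We have $N=2^{\nu/r+O(\sqrt\nu)}$ and $L=O(\nu)$, and the instance can be built in time $2^{\nu/r+O(\sqrt\nu)}$. The supposed algorithm would decide satisfiability in time $2^{(1-\varepsilon/r)\nu+O(\sqrt\nu)}$ for every fixed clause width. This contradicts SETH. ∎

### 7.2 The Number of Columns

**Theorem 7.2** *Unless ETH fails, no algorithm solves $(P1)$ under **A1**–**A5** in time $F\cdot(nNL)^{o(rs)}$. This holds even for $(k,\kappa)=(2,4)$.*

**Proof:** Under ETH, cliques of size $t$ in graphs on $\nu$ vertices cannot be detected in time $g(t)\nu^{o(t)}$ for any computable function $g$ [6]. By adding universal vertices we may assume that the clique size is $r^3$ with $r\ge2$.

Let the vertices be $0,\dots,\nu-1$. Put $R=\nu^{r^2}-1$, $X=\{0,\dots,R\}^r$ and $f_1=0$. The base-$\nu$ digits of $x_i$ name $r^2$ vertices.

There is one scenario for each pair $i<i'$. The second stage has variables $t,t'$ and $y_{jv}$, for $1\le j\le2r^2$ and every vertex $v$. For $l=1,\dots,r$ we impose $|t-x_l|\le h_l$, where $h_i=0$ and $h_l=R$ for $l\ne i$. This forces $t=x_i$. We force $t'=x_{i'}$ in the same way.

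Divide the $2r^2$ sums $\sum_vy_{jv}$ into $2r$ batches of size $r$. For a batch $Y_0,\dots,Y_{r-1}$ impose

$$\sum_{l=0}^{r-1}2^lY_l=2^r-1,\qquad\sum_{l=0}^{r-1}Y_l\le r.$$

Merging two equal powers of two reduces the number of terms. So the binary expansion is the only representation of $2^r-1$ by at most $r$ powers of two, and all $Y_l$ equal one. Thus $y$ selects exactly one vertex for each $j$.

Let $\eta^Ty$ and $\eta'^Ty$ be the numbers whose base-$\nu$ digits are the first and the last $r^2$ selected vertices. Put

$$f_2=-(t-\eta^Ty)^2-(t'-\eta'^Ty)^2-\sum y_{jv}y_{j'v'}+M\sum_{j,v}(y_{jv}^2-y_{jv}).$$

The first sum runs over $j<j'$ and over all $v,v'$ that are equal or nonadjacent. The last sum vanishes on feasible points.

We have $(t-\eta^Ty)^2\le2t^2+2(\eta^Ty)^2$, and likewise for $t'$. Hence, for a sufficiently large integer $M$ of polynomial bit length, the quadratic part of $f_2$ is at least $-2t^2-2t'^2$ at every real point. So $\Gamma$ has type $(2,4)$.

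The recourse value is at most zero. It equals zero exactly when the digits of $x_i$ and $x_{i'}$ form a clique of size $2r^2$. The optimal value of $(P1)$ is therefore zero exactly when the graph has a clique of size $r^3$.

Finally, $\operatorname{rank}T=r$, $m=11r$ and $\Delta=2^{r-1}$, so $rs=O(r^3)$. The numbers $n,N,L$ are polynomial in $\nu$ and $r$. The supposed algorithm would run in time $g(r)\nu^{o(r^3)}$, a contradiction. ∎

### 7.3 The Four Parameters

**Theorem 7.3** *Problem $(P1)$ is NP-hard in each of the following cases.*

1. *$m$ is unbounded, $\Delta=1$, and both objectives are linear.*
2. *$\Delta$ is unbounded, $m=2$, and both objectives are linear.*
3. *$k$ is unbounded, $m=2$, $\Delta=\kappa=1$, $n_1=1$, $\Lambda>0$ and $\Gamma=-I$.*
4. *$\kappa$ is unbounded, $m=7$, $\Delta=1$, $k=3$, $n_1=1$ and $f_1=0$.*

**Proof:** In the first two cases the first stage can express maximum independent set and integer knapsack, respectively.

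For the other two cases take a 3-SAT formula on $\nu$ variables. Let $\theta_1,\dots,\theta_\nu$ be the first $\nu$ primes, let $R$ be their product, and put $X=\{0,\dots,R\}$. Variable $i$ is true if $\theta_i$ divides $x$. The truth value $\gamma_j(x)\in\{0,1\}$ of clause $j$ has period $\Pi_j$, the product of the primes of its variables. Each $\Pi_j$ is polynomial in $\nu$.

*Case 3.* Let $n_2=\max_j\Pi_j$ and

$$\phi(\beta)=\max\Big\{\sum_{i=1}^{n_2}\big(d_iy_i-\tfrac12y_i^2\big)\ \Big|\ \sum_iy_i\le\beta,\ y\in\mathbb Z_+^{n_2}\Big\},\qquad d_i=(n_2+1-i)(R+1)+\tfrac12.$$

Successive units of $y_i$ gain $(n_2+1-i)(R+1)$, then one less, and so on. The optimum takes the $\beta$ largest gains as long as these are positive. In decreasing order, the positive gains form $n_2$ segments. Segment $t$ consists of $R+1$ consecutive integers, each repeated $t$ times, and it is preceded by $(R+1)t(t-1)/2$ gains.

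For $0\le a<t\le n_2$, put $h_{ta}=(R+1)t(t-1)/2+tR+a$. At each $x\in\{1,\dots,R-1\}$, the second difference of $\phi(h_{ta}-x)$ is then $-1$ if $x\equiv a\pmod t$, and $0$ otherwise.

The second difference of $\gamma_j(x)-x^2$ has period $\Pi_j$. Write it as $-\lambda_{ja}$ at $x\equiv a\pmod{\Pi_j}$, where $\lambda_{ja}\in\{0,\dots,4\}$. For each clause $j$ and residue $a$, take $\lambda_{ja}$ scenarios with right-hand side $h_{\Pi_j,a}$. On $X$, the sum of the recourse values equals $\sum_j(\gamma_j(x)-x^2)$ plus an affine function, which can be computed from the values at $x=0$ and $x=1$. Choose $Nf_1$ to cancel the quadratic and linear terms. Then $\Lambda>0$, and $(P1)$ maximizes the number of satisfied clauses.

*Case 4.* Take a scenario $(\Pi,a)$ for every clause $j$ and residue $0\le a<\Pi=\Pi_j$ with $\gamma_j(a)=0$. The second stage has variables $t,u,u'$ and one variable $y_j$ per clause. Its constraints are

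$$x+\Pi-a+1\le t\le x+2\Pi-a-1,\qquad u=\Pi,\qquad u'=\Pi^2.$$

Put $Y_i=\sum_j\Pi_j^iy_j$ for $i=0,1,2$, and let

$$f_2=t(2Y_1-t)-Y_0(Y_2+u')+2uY_1-Y_2.$$

The quadratic part is a sum of three products of linear forms, so $\Gamma$ has at most three negative eigenvalues. On feasible points,

$$f_2=-(t-Y_1)^2-(Y_0Y_2-Y_1^2)-\sum_jy_j(\Pi_j-\Pi)^2.$$

All three subtracted terms are nonnegative, the second by the Cauchy–Schwarz inequality. They vanish together exactly when $y$ is supported on clauses with $\Pi_j=\Pi$ and $t=\Pi Y_0$. The range of $t$ contains a multiple of $\Pi$ exactly when $x\not\equiv a\pmod\Pi$. So the optimal value of $(P1)$ is zero exactly when the formula is satisfiable. ∎

**Remark 7.1** Case 3 shows that the tractability of separable concave objectives [20] is destroyed by one convex square in the first stage. Case 4 shows that Corollary 6.1 needs a bound on both factors of each product. In that construction $\ell=3$, and one factor of each product has entries in $\{0,1\}$.

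## 8 Concluding Remarks

With a fixed number of rows, bounded constraint coefficients and Hessians of fixed type, the value functions of $(P1)$ are described by polynomially many affine rules. This gives an exact algorithm that is polynomial in the encoding length of the right-hand sides. Its scenario exponent is optimal under SETH for $r\ge2$, and its column exponent has optimal order under ETH.

These results concern worst-case complexity. The factor $F$ contains $(U!)^r$ and is very large, so the tabulation methods of [22] remain preferable when the right-hand sides are small. Those methods also cover instances that violate **A5** or have large constraint coefficients.

Two questions remain open. The first is whether the diagonal case of Theorem 6.2 can be solved in time linear in $n$ with scenario exponent $r$. The second is whether the rules needed by a given instance can be generated on demand, which might make the approach useful in computation.
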